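# A Short Convergence Proof for Continuous-Time Wiener System Identification

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Greblicki's kernel estimate of the inverse nonlinearity of a continuous-time Wiener system is examined. The system has a stable finite-dimensional linear part, white Gaussian input and noise, and a one-to-one Lipschitz characteristic. Integrals are understood as limits of Riemann sums. We give a short proof that the estimate converges in probability. The input is regressed on the state, and the residuals contribute a sum of orthogonal terms. The resulting variance bound needs no smoothness and also covers the impulse response estimate. Convergence holds at every point of the range of the characteristic. The kernel need not be Lipschitz, the impulse response need not vanish at zero, and the bandwidth condition $Th^2\to\infty$ is relaxed to $Th\to\infty$.**

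*Keywords*— **Wiener system, nonparametric identification, kernel regression, time reversal.**

## I. Introduction

A Wiener system passes the output of a linear filter through a static nonlinearity. When the input is Gaussian, the regression of the input on the output is proportional to the inverse of that nonlinearity. Greblicki based kernel algorithms on this fact, in discrete time in [2] and in continuous time in [1]; see also the monograph [3]. The main result of [1], its Theorem 2, is that the continuous-time algorithm converges in probability at almost every point. The proof there bounds covariances separately for short and long lags, the latter by a coupling that needs a Lipschitz kernel. It then applies two differentiation theorems for arbitrary measures, one of them from [4].

We prove the theorem, under weaker assumptions, without the division into lags, the coupling, or differentiation of measures. The past input affects the future output only through the state. Hence, once its regression on the state is subtracted, the input is independent of all later outputs, and its contribution is a sum of orthogonal terms. What remains is an ordinary average of a function of a Gaussian process.

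The ingredients are classical. The decomposition of the input underlies backward Markovian models, [5]–[7]. Gaussian averages are controlled by Gebelein's inequality, [8], [9], as in, e.g., [10] and [11]. The bias is treated by the usual splitting argument, [12]. Our contribution is to combine them in this problem, and we prove each in the form needed.

## II. Identification Problem

The input is the white noise $U=\dot B$, where $B$ is a two-sided Wiener process with $EB^2(t)=\sigma_U^2|t|$. The state, the inner signal, and the output are

$$X(t)=\int_{-\infty}^t e^{A(t-s)}b\,dB(s),\qquad V(t)=c^\top X(t)+Z(t),\qquad Y(t)=m(V(t)).$$

All eigenvalues of $A$ have negative real parts. The impulse response is $k(t)=c^\top e^{At}b$, $t\ge0$.

The disturbance $Z$ is white and independent of $B$. Its values at distinct instants are independent $N(0,\sigma_Z^2)$ variables, with $\sigma_Z\ge 0$. In [1] its covariance is written as $\sigma_Z^2\delta$, but the variance of $Z(t)$ is taken to be $\sigma_Z^2$, as here. It has to be finite for $m(V(t))$ to make sense. Thus $V=V(0)$ is a zero-mean Gaussian variable with variance

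$$\sigma_V^2=\sigma_U^2\int_0^\infty k^2(t)\,dt+\sigma_Z^2,$$

which is assumed positive. The characteristic $m$ is one-to-one and

$$|m(x)-m(x')|\le c_m|x-x'| \tag{1}$$

for all real $x,x'$. Both $k$ and $m^{-1}$ are to be recovered, up to constant factors, from records of $U$ and $Y$ of length $T$.

## III. Identification Algorithms

Fix a delay $\tau\ge0$ and put $\alpha=(\sigma_U^2/\sigma_V^2)k(\tau)$. For a Borel function $\varphi$ with

$$\|\varphi\|^2=E\{(1+V^2)\varphi^2(V)\}<\infty,$$

let

$$I(\varphi)=\frac1T\int_0^TU(t-\tau)\varphi(V(t))\,dt,\qquad J(\varphi)=\frac1T\int_0^T\varphi(V(t))\,dt .$$

In this notation, the two algorithms of [1] are

$$\hat\kappa_T(\tau)=I(m),\qquad \hat\mu_T(y)=\frac{I(\varphi_h)}{J(\varphi_h)},\quad\text{where}\quad \varphi_h(x)=K\!\left(\frac{y-m(x)}{h}\right). \tag{2}$$

Both involve $V(t)$ only through $Y(t)$. The ratio is set to zero if its denominator vanishes. The Borel kernel $K$ and the bandwidth $h=h(T)>0$ satisfy

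$$0\le K\le c_1,\qquad K(u)\ge c_0\ \text{ for } |u|\le r,\qquad |u|K(u)\to0\ \text{ as } |u|\to\infty, \tag{3}$$

with some positive $c_0,c_1,r$, and

$$h(T)\to0,\qquad Th(T)\to\infty\qquad\text{as } T\to\infty. \tag{4}$$

Conditions (5)–(8) of [1] imply (3), and conditions (10)–(11) of [1] imply (4).

Since the integrands contain white noise, we state how the integrals are read. Put $\varepsilon=T/n$, $t_j=j\varepsilon$, and $s_j=t_j-\tau$. Let $\Delta_j=B(s_j)-B(s_{j-1})$, which is the integral of $U$ over $[s_{j-1},s_j]$. Then $(I,J)$ is the limit, as $n\to\infty$, of the Riemann sums

$$I_n(\varphi)=\frac1T\sum_{j=1}^n\Delta_j\varphi(V(t_j)),\qquad J_n(\varphi)=\frac1n\sum_{j=1}^n\varphi(V(t_j)). \tag{5}$$

Our theorems concern only the law of $(I,J)$, so a limit in distribution is enough. The existence of the integrals is taken for granted in [1]. For completeness, it is verified in Appendix C.

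The pair $(\Delta_j,V(t_j))$ is Gaussian with covariance $\sigma_U^2\int_\tau^{\tau+\varepsilon}k(s)\,ds$. Hence $E\{\Delta_j\mid V(t_j)\}=\varepsilon\alpha_\varepsilon V(t_j)$, where

$$\alpha_\varepsilon=\frac{\sigma_U^2}{\sigma_V^2}\,\frac1\varepsilon\int_\tau^{\tau+\varepsilon}k(s)\,ds .$$

This proves the following form of the regression identity of [1].

*Lemma 1:* $EI_n(\varphi)=\alpha_\varepsilon E\{V\varphi(V)\}$, and $\alpha_\varepsilon\to\alpha$ as $\varepsilon\to0$.

## IV. Convergence of the Algorithms

By $C$ we denote constants that depend only on $A,b,c,\sigma_U,\sigma_Z$, and $\tau$. Lemma 2 in the Appendix bounds the variances of both sums in (5) by $C\|\varphi\|^2/T$, uniformly in $n\ge T$. Letting $n\to\infty$ and using Lemma 1 and Fatou's lemma, which is valid for convergence in distribution, we obtain

$$E\big(I(\varphi)-\alpha E\{V\varphi(V)\}\big)^2+E\big(J(\varphi)-E\varphi(V)\big)^2\le\frac{C\|\varphi\|^2}{T}. \tag{6}$$

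Both theorems follow from this inequality.

### A. Dynamic Subsystem Identification

*Theorem 1:* Let $m$ satisfy (1), and put $\beta=(\sigma_U^2/\sigma_V^2)E\{Vm(V)\}$. Then, for every $\tau\ge0$,

$$E(\hat\kappa_T(\tau)-\beta k(\tau))^2=O(1/T).$$

*Proof:* By (1), $\|m\|<\infty$. Take $\varphi=m$ in (6). ∎

In [1], the factor $\sigma_U^2/\sigma_V^2$ in $\beta$ is misprinted as $\sigma_U/\sigma_V$.

### B. Nonlinear Subsystem Identification

*Theorem 2:* Let $m$ be one-to-one and satisfy (1). Let $K$ satisfy (3), and let $h$ satisfy (4). Then, for every $y$ in the range of $m$,

$$\hat\mu_T(y)\to\alpha m^{-1}(y)\quad\text{in probability as } T\to\infty .$$

The distribution of $Y(t)$ is concentrated on the range of $m$, so this contains Theorem 2 of [1].

*Proof:* Put

$$v=m^{-1}(y),\qquad p_h=E\varphi_h(V),\qquad \omega_h=E\{(V-v)^2\varphi_h(V)\}/p_h .$$

By (1) and (3), $\varphi_h(x)\ge c_0$ for $|x-v|\le rh/c_m$. Since $V$ has a positive continuous density, there is $a>0$ such that

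$$p_h\ge ah\qquad\text{for } h\le1. \tag{7}$$

Fix $\theta>0$. Being continuous and one-to-one, $m$ is strictly monotone. Hence there is $d>0$ such that $|m(x)-y|\ge d$ whenever $|x-v|>\theta$. For such $x$, we have $\varphi_h(x)\le (h/d)\sup_{|u|\ge d/h}|u|K(u)$. By (7),

$$\omega_h\le\theta^2+\frac{E(V-v)^2}{ad}\sup_{|u|\ge d/h}|u|K(u).$$

The supremum tends to zero with $h$, and $\theta$ is arbitrary. Thus $\omega_h\to0$.

The Cauchy–Schwarz inequality and the bound $\varphi_h^2\le c_1\varphi_h$ now give

$$\left|\frac{E\{V\varphi_h(V)\}}{p_h}-v\right|\le\omega_h^{1/2}\to0,\qquad \frac{\|\varphi_h\|^2}{p_h^2}\le\frac{c_1(1+2v^2+2\omega_h)}{p_h}=O\!\left(\frac1h\right). \tag{8}$$

Take $\varphi=\varphi_h$ in (6) and divide by $p_h^2$. The right-hand side becomes $O(1/(Th))$, which tends to zero. Therefore $I(\varphi_h)/p_h\to\alpha v$ and $J(\varphi_h)/p_h\to1$ in mean square. Their ratio, which is $\hat\mu_T(y)$, converges to $\alpha v$ in probability. ∎

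## V. Convergence Rate

In addition to the assumptions of Theorem 2, let $K$ be even with bounded support, and let $m^{-1}$ be twice continuously differentiable near $y$. Then $Y(t)$ has a continuously differentiable density $f$ near $y$. For small $h$,

$$E\{(V-v)\varphi_h(V)\}=h\int\big(m^{-1}(y-hu)-v\big)f(y-hu)K(u)\,du=O(h^3),$$

because the factor multiplying $K(u)$ is $-hu\,(m^{-1})'(y)f(y)+O(h^2)$. Together with (6)–(8), this yields

$$\hat\mu_T(y)-\alpha m^{-1}(y)=O\big(h^2+(Th)^{-1/2}\big)\quad\text{in probability.}$$

For $h(T)=T^{-1/5}$, the error is $O(T^{-2/5})$ in probability. The rate given in [1] is $O(T^{-1/3})$.

## VI. Final Remarks

The assumptions of [1] that $k(0)=0$ and that $K$ is Lipschitz have not been used. In particular, first-order linear subsystems and the rectangular kernel are admitted.

The variance bound is uniform in the step $\varepsilon\le1$. Hence Theorem 2 also holds, with the same proof, for the estimate computed from the sums (5) with any step $\varepsilon(T)\to0$.

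## Appendix

### A. The Wiener System

*Lemma 2:* If $\varepsilon\le1$ and $\|\varphi\|<\infty$, then $\operatorname{var}I_n(\varphi)$ and $\operatorname{var}J_n(\varphi)$ do not exceed $C\|\varphi\|^2/T$.

*Proof:* Let $\Sigma$ be the covariance matrix of $X(0)$. For $t\ge0$, we have $E\{X(t)X^\top(0)\}=e^{At}\Sigma$. Thus the stationary Gaussian process $\zeta(t)=(X(t-\tau),V(t))$ has an exponentially decaying covariance, and Lemma 3 below applies to it. This gives the bound for $J_n$.

For $I_n$, regress the input on the state:

$$\Delta_j=\varepsilon\,\ell_\varepsilon^\top X(s_j)+R_j,\qquad \ell_\varepsilon=\sigma_U^2\,\Sigma^{+}\,\frac1\varepsilon\int_0^\varepsilon e^{As}b\,ds,$$

where $\Sigma^+$ is the pseudoinverse. The residual $R_j$ is uncorrelated with $X(s_j)$. Moreover, $ER_j^2\le E\Delta_j^2=\sigma_U^2\varepsilon$ and $|\ell_\varepsilon|\le C$. Accordingly, $I_n(\varphi)=S_1+S_2$, where

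$$S_1=\frac1n\sum_{j=1}^n\ell_\varepsilon^\top X(s_j)\varphi(V(t_j)),\qquad S_2=\frac1T\sum_{j=1}^nR_j\varphi(V(t_j)).$$

The sum $S_1$ averages a function of $\zeta(t_j)$. By Lemma 3,

$$\operatorname{var}S_1\le\frac CT\,E\{|X(-\tau)|^2\varphi^2(V)\}\le\frac{C\|\varphi\|^2}{T}.$$

The last step holds because $X(-\tau)$ is a fixed vector times $V$, plus a Gaussian vector independent of $V$.

To treat $S_2$, let $\mathcal G(s)$ be the $\sigma$-field generated by $X(s)$, the increments of $B$ after $s$, and the whole process $Z$. The residual $R_j$ is linear in the increments of $B$ before $s_j$, and it is uncorrelated with $X(s_j)$. It is therefore uncorrelated with all the generators of $\mathcal G(s_j)$. By joint normality, *$R_j$ is independent of $\mathcal G(s_j)$.*

By the state equation, $X(t)$ is $\mathcal G(s_j)$-measurable for $t\ge s_j$. The same is then true of $V(t_i)$ for $i\ge j$, since $\tau\ge0$, and of $R_i$ for $i>j$. Hence the terms of $S_2$ have zero mean and are orthogonal, and

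$$\operatorname{var}S_2=\frac{n}{T^2}\,ER_1^2\;E\varphi^2(V)\le\frac{\sigma_U^2\|\varphi\|^2}{T}.$$

Since $\operatorname{var}I_n\le2\operatorname{var}S_1+2\operatorname{var}S_2$, the lemma follows. ∎

### B. A General Result

*Lemma 3:* Let $\zeta$ be a zero-mean stationary Gaussian vector process whose covariance function is $O(e^{-\gamma|t|})$ for some $\gamma>0$. There is a constant $D$ such that, for all $n$, all $0<\varepsilon\le1$, and every Borel function $g$ with $Eg^2(\zeta(0))<\infty$,

$$\operatorname{var}\left[\frac1n\sum_{j=1}^ng(\zeta(j\varepsilon))\right]\le\frac{D}{n\varepsilon}\,Eg^2(\zeta(0)).$$

*Proof:* After discarding linearly dependent coordinates and making a fixed linear substitution, we may assume that $\zeta(0)$ is standard normal. Let $\Gamma(t)=E\{\zeta(0)\zeta^\top(t)\}$. Its operator norm is at most $Me^{-\gamma|t|}$ for some $M$.

Fix $t$. By the singular value decomposition of $\Gamma(t)$, orthogonal maps turn $\zeta(0)$ and $\zeta(t)$ into standard normal vectors $\xi$ and $\eta$ such that the pairs $(\xi_i,\eta_i)$ are independent, with correlations $0\le\rho_i\le\min(1,Me^{-\gamma|t|})$.

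The orthonormal Hermite polynomials satisfy the standard identity $E\{H_p(\xi_i)H_q(\eta_i)\}=\rho_i^{\,p}\delta_{pq}$. Expand $g(\zeta(0))$ and $g(\zeta(t))$ in products of these polynomials in $\xi$ and $\eta$, with coefficients $a_\nu$ and $b_\nu$, respectively. By the Cauchy–Schwarz inequality,

$$\big|\operatorname{cov}[g(\zeta(0)),g(\zeta(t))]\big|=\Big|\sum_{\nu\ne0}a_\nu b_\nu\prod_i\rho_i^{\nu_i}\Big|\le Me^{-\gamma|t|}\,Eg^2(\zeta(0)).$$

This is Gebelein's inequality. To finish, sum the covariances and use

$$\frac1n\sum_{j\in\mathbb Z}e^{-\gamma|j|\varepsilon}\le\frac{1+2/\gamma}{n\varepsilon}.\qquad ∎$$

### C. Existence of the Integrals

This part serves only to show that the estimates (2) are well defined. We check that, for fixed $T$, the pair (5) converges in distribution, and in mean square if $\sigma_Z=0$.

The sums are linear in $\varphi$. By Lemmas 1 and 2, their second moments are at most a constant times $\|\varphi\|^2$, uniformly in $n\ge T$. By approximation, we may therefore take $\varphi$ bounded and Lipschitz. Let $F(t)$ and $G(t)$ be the conditional mean and variance of $\varphi(V(t))$ given $B$. Both are bounded continuous functions of $X(t)$. Write $\varphi(V(t_j))=F(t_j)+e_j$.

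Put $\ell_0=\lim_{\varepsilon\to0}\ell_\varepsilon$ and $\tilde B(s)=B(s)-\int_0^s\ell_0^\top X(u)\,du$. The increment of $\tilde B$ over $[s_{j-1},s_j]$ differs from $R_j$ by $o(\varepsilon)$ in the $L^2$ norm. Adding over fine partitions of any interval, we see that $\tilde B$ is a Wiener process whose increments before $s$ are independent of $\mathcal G(s)$. Its increments after $s$ are $\mathcal G(s)$-measurable, and so is $F(s+\tau)$.

Thus $\sum_j\Delta_jF(t_j)$ is an Itô sum with respect to $\tilde B$ in reversed time, plus an ordinary Riemann sum. It converges in mean square, as does $n^{-1}\sum_jF(t_j)$. If $\sigma_Z=0$, then $e_j=0$ and we are done.

Otherwise, given $B$, the $e_j$ are independent, centered, and uniformly bounded. Hence $n^{-1}\sum_je_j\to0$ in mean square. Moreover,

$$\max_j|\Delta_j|\to0,\qquad \sum_j\Delta_j^2G(t_j)\to\sigma_U^2\int_0^TG(t)\,dt$$

in probability. By Lindeberg's theorem, the conditional law of $\sum_j\Delta_je_j$ given $B$ converges, in probability, to the centered normal law with this limiting variance. The sums containing $F$ are functions of $B$, so the pair (5) converges in distribution.
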